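# Oracle-efficient distributed rank regression with an unknown error distribution on every machine

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank regression combines robustness with high efficiency. When each of $M$ machines has its own error distribution, efficiency requires machine weights that depend on these distributions, and the $n$ local observations may be far too few to estimate them. We introduce a convoluted rank score, built on two pairs of residuals, that weights the machines implicitly. For high-dimensional sparse regression with arbitrary error distributions, we derive error bounds, an asymptotic representation and valid confidence intervals. If $n^3/\log M\to\infty$, the intervals are asymptotically no longer than those of optimally weighted rank regression, up to a factor that can be taken arbitrarily close to one. We also prove a matching lower bound. Not knowing the error distributions multiplies the minimax squared error by a factor of exact order $1+n^{-3}\log(N/N_h)$, where $N$ is the total and $N_h$ the effective sample size. Thus $(\log M)^{1/3}$ observations per machine is the threshold for oracle efficiency.

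**Keywords:** Adaptive estimation, convoluted rank regression, distributed data, incidental parameters, minimax lower bound

**Mathematics Subject Classification (2020):** 62J05, 62G35, 62C20

## 1 Introduction

Data held by different hospitals, laboratories or devices seldom have the same quality. The sites may share a regression relationship while their errors differ in location, scale, skewness and tails. A distributed procedure should tolerate all of these differences, and it should rely most on the most informative sites.

Rank regression is a natural starting point. It needs no moment condition, and its efficiency relative to least squares is never below $108/125$ (Hodges and Lehmann, 1956). Wang et al. (2020) studied its penalized version, Zhou et al. (2024) smoothed the loss to obtain convoluted rank regression (CRR), and Cai et al. (2025) developed debiased inference. For distributed data, Zhang, Zhu and Yang (2026) proposed a multi-round surrogate loss. Zhang, Guo and Yang (n.d.), whose paper motivates ours, constructed averaging and one-step debiased estimators from within-machine pairs. They allow covariate shift, but they keep a common error distribution and weight all machines equally. With different error distributions, equal weights can waste a polynomial factor of the sample.

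Unknown weights have mostly been studied through unknown variances. Neyman and Scott (1948) showed that a few normal replicates per group recover a fixed fraction of the known-variance information; see also Carroll and Cline (1988). The case of one observation per variance was studied by Liang and Yuan (2020), Compton and Valiant (2024) and, for regression, Compton and Schramm (2026). Compton and Valiant also nearly attained the known-variance rate for spherical normal observations in the plane. General weighted distributed estimators, such as those of Gu and Chen (2023), use local sample sizes that grow polynomially in $M$.

The problem for rank regression is different. The optimal weight of a machine with error density $f_k$ is $\int f_k^2$. No scale parameter determines this quantity, and it cannot be estimated uniformly over all densities at any sample size. We ask whether the optimally weighted procedure can nevertheless be matched, and how many local observations this takes. Our contributions are as follows.

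- Firstly, we construct a score whose expected Jacobian equals that of optimally weighted CRR, up to a known constant, for every collection of error distributions. It gives a polynomial-time distributed estimator with a finite-sample oracle inequality.

- Secondly, we construct a debiased estimator and confidence intervals under both error heterogeneity and covariate shift. When $n^3/\log M\to\infty$, they attain the oracle variance with a leading constant arbitrarily close to one. The Hodges–Lehmann guarantee then holds against weighted least squares with known variances.

- Lastly, we show that the factor $1+n^{-3}\log(N/N_h)$ in our bounds is unavoidable, even with unlimited communication and computation. In contrast with the normal model of Neyman and Scott, no fixed local sample size suffices.

Section 2 introduces the score and the estimator. Section 3 develops inference, and Section 4 gives the lower bound. Section 5 concludes. All proofs are in Appendix A.

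**Notations:** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|v\|_0$ for the number of nonzero entries, and $\|v\|_{(r)}=\max_{|\mathcal T|\le r}\|v_{\mathcal T}\|$. The $j$th basis vector is $e_j$, and $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm. The function $K$ is the standard normal density, and $K_h(x)=K(x/h)/h$. Positive constants $c,C,c_0,C_1,\ldots$ depend only on $a,M_0,c_\Sigma,C_\Sigma$ defined below. They never depend on the error distributions.

## 2 Estimation based on a self-weighting rank score

Machine $k$ holds $n\ge4$ observations from the model
$$Y_i^{(k)}=X_i^{(k)\top}\beta^*+\epsilon_i^{(k)},\qquad 1\le i\le n,\quad 1\le k\le M,$$
where $\beta^*\in\mathbb R^p$ and $\|\beta^*\|_0\le s$ for some $1\le s\le p$. Let $N=nM$. We make two assumptions.

- (A1) All covariate vectors and errors are mutually independent. The errors on machine $k$ have a common distribution $F_k$, which is arbitrary and unknown.

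- (A2) The covariates on machine $k$ are identically distributed, with $\|X_i^{(k)}-\mathbb EX_i^{(k)}\|_{\psi_2}\le M_0$. Their covariance matrix $\Sigma_k$ has eigenvalues in $[c_\Sigma,C_\Sigma]$.

Machine-specific intercepts are absorbed in the $F_k$.

We first describe the benchmark. Suppose that $F_k$ has density $f_k$, and put $\gamma_k=\int f_k^2$. In the classical large-sample theory (Hettmansperger and McKean, 2010), the best weighted sum of local Wilcoxon losses has weights $\gamma_k$. Its minimizer has asymptotic covariance
$$\Big(12n\sum_{k=1}^M\gamma_k^2\Sigma_k\Big)^{-1}.\tag{2.1}$$
For logistic errors with known scales, (2.1) is the Cramér–Rao bound.

Equal weights can be far from this benchmark. When $\Sigma_k$ is the identity, averaging the local estimators gives variance $\sum_k\gamma_k^{-2}/(12nM^2)$, and adding the local losses gives $M/\{12n(\sum_k\gamma_k)^2\}$. If $\sqrt M$ machines have noise scale $1$ and the others have scale $\sqrt M$, both variances are of order $1/n$, whereas (2.1) is of order $1/(n\sqrt M)$.

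To cover all distributions, we use the smoothed curvature of CRR. For $h>0$, define
$$\gamma_k(h)=\mathbb EK_h(\epsilon_1^{(k)}-\epsilon_2^{(k)}),\qquad I_h=12n\sum_k\gamma_k^2(h),\qquad \bar\Sigma_h=\frac{\sum_k\gamma_k^2(h)\Sigma_k}{\sum_k\gamma_k^2(h)}.$$
As $h\downarrow0$, $\gamma_k(h)$ increases to $\int f_k^2$. Hence $I_h$ increases to a limit $I_0$, and $\bar\Sigma_h^{-1}/I_h$ decreases to (2.1). Further, let
$$Q_k(h)=\sqrt{2\pi}\,h\gamma_k(h)\in(0,1],\qquad N_h=n\sum_kQ_k^2(h)=\frac\pi6h^2I_h.$$
We call $N_h\in(0,N]$ the effective sample size. The cost of adaptation will be
$$\kappa_h=\kappa(N_h),\qquad\text{where}\quad\kappa(x)=1+\frac{\log(N/x)}{n^3}.$$

Now we introduce the score. Fix $a\ge1$, and for $z=(z_1,z_2)^\top$ set
$$\Psi(z)=\frac{a\,z}{z_1^2+a^2z_2^2},\qquad \psi=\Psi*(K\otimes K),\qquad \chi(z)=e^{-\|z\|^2/2}.\tag{2.2}$$
For an ordered quadruple $\iota=(i_1,i_2,i_3,i_4)$ of distinct indices on machine $k$, let
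$$D_\iota=\begin{pmatrix}(X_{i_1}^{(k)}-X_{i_2}^{(k)})^\top\\ (X_{i_3}^{(k)}-X_{i_4}^{(k)})^\top\end{pmatrix},\qquad Z_\iota(\beta)=\begin{pmatrix}Y_{i_1}^{(k)}-Y_{i_2}^{(k)}\\ Y_{i_3}^{(k)}-Y_{i_4}^{(k)}\end{pmatrix}-D_\iota\beta.$$
With $\operatorname{ave}_\iota$ denoting the average over all such quadruples, machine $k$ computes
$$G_{kh}(\beta)=n\operatorname{ave}_\iota D_\iota^\top\psi\{Z_\iota(\beta)/h\},\qquad \widehat N_{kh}(\beta)=n\operatorname{ave}_\iota\chi\{Z_\iota(\beta)/h\}.$$
The center forms the unweighted sums $G_h=\sum_kG_{kh}$ and $\widehat N_h=\sum_k\widehat N_{kh}$.

To see how the weights arise, let $g_k$ be the density of a difference of two errors, so that $g_k(0)=\gamma_k$. Averaging $\Psi_1(y,z_2)$ over $z_2\sim g_k$ gives $\pi\operatorname{sign}(y)$ times a Cauchy-kernel average of $g_k$ around zero, with bandwidth $|y|/a$. For a smooth density and large $a$, this is nearly the optimally weighted Wilcoxon score. For a rough density, the average can miss $\gamma_k$ by any factor. The second coordinate of $\Psi$ restores the missing curvature exactly, because $\operatorname{div}\Psi$ is a point mass at the origin, and it adds little variance when $a$ is large.

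For $a=1$, $\Psi$ is the gradient of $\log\|z\|$, which is the planar form of the normal profile score of Neyman and Scott (1948). The unequal treatment of the two coordinates is what yields the oracle constant.

We solve the estimating equation by hard thresholding with relaxed sparsity, as in Jain et al. (2014), along a decreasing sequence of bandwidths. Let $\mu=c_\Sigma/C_\Sigma$, $\rho=1-\mu/8$ and $L=\lceil4\mu^{-1}\log N\rceil$. Let $\mathcal H$ keep the $s'=\lceil(1+4\mu^{-2})s\rceil$ entries of largest magnitude and set the others to zero. Choose $d\ge s\log(ep/s)$, and define
$$U_h(\beta)=\mathcal H\Big(\beta+\frac{hG_h(\beta)}{2C_\Sigma\widehat N_h(\beta)}\Big),\qquad \nu(x)=\sqrt{\frac{d\kappa(x)}{x}},\qquad\nu_h=\nu(N_h).$$

---

**Algorithm 1** Self-weighted rank estimator

**Inputs:** the data, $a$, $s$, $d$, a small constant $c_1$, and bandwidths $h_t=\rho^th_0$ for $0\le t<T$.

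**Step 1: Bandwidth descent.** Set $\beta_0=0$. For $t=0,\ldots,T-1$:

1. Compute $\widehat\nu_t=\nu\{\widehat N_{h_t}(\beta_t)\}$. If $\widehat\nu_t>c_1$, go to Step 2.
2. Otherwise accept $t$ and set $\beta_{t+1}=U_{h_t}(\beta_t)$.

**Step 2: Refinement.** Let $\hat t$ minimize $h_t\widehat\nu_t$ over the accepted indices. Starting from $\beta_{\hat t}$, apply $U_{h_{\hat t}}$ a further $L$ times.

**Output:** the last iterate $\widehat\beta$, or $\widehat\beta=0$ if no index was accepted.

---

The algorithm uses at most $T+L$ rounds. In each round, a machine sends $p+1$ numbers and performs $O(n^4+np)$ arithmetic operations and function evaluations.

**Theorem 2.1.** *There are constants $c_0,c_1,C$ with the following property. Suppose that (A1)–(A2) hold and $\|\beta^*\|\le c_0h_0$. Then, with probability at least $1-Te^{-d}$,*
$$\|\widehat\beta-\beta^*\|^2\le\frac{Cd}{I_h}\Big\{1+\frac{\log(N/N_h)}{n^3}\Big\}$$
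*simultaneously for all $h\in[h_{T-1},h_0]$ such that $N_h\ge Cd\kappa_h$.*

The theorem requires no density, moment or symmetry, and $n$ may be much smaller than $s$. A crude choice of $h_0$ is harmless, since reaching bandwidth $h$ takes only $T=O\{1+\log(h_0/h)\}$ steps.

## 3 Inference based on a self-weighted debiased estimator

Fix a coordinate $j$ and a nonrandom bandwidth $h\in[h_{T-1},h_0]$. A data-driven bandwidth is given in Remark 1. As is usual in debiasing, we impose sparsity on the inverse of the curvature matrix.

- (A3) The vector $\omega=\bar\Sigma_h^{-1}e_j$ satisfies $\|\omega\|_0\le s$.

Without covariate shift, (A3) concerns one column of the common precision matrix. We estimate $\omega$ from differences of scores, so no matrix is transmitted.

---

**Algorithm 2** Self-weighted debiased estimator

**Inputs:** $\widehat\beta$ from Algorithm 1, $h$, $j$, and a confidence level $1-\alpha$.

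**Step 1: Debiasing direction.** Put $\widehat N=\widehat N_h(\widehat\beta)$, $\widehat\nu=\nu(\widehat N)$ and
$$B(w)=\frac{G_h(\widehat\beta)-G_h(\widehat\beta+h\widehat\nu w)}{2\widehat\nu\widehat N}.$$
Starting from $w=0$, apply $w\mapsto\mathcal H[w+\{e_j-B(w)\}/C_\Sigma]$ a total of $L$ times. Call the result $\widehat\omega$.

**Step 2: Debiasing and variance estimation.** Compute
$$\widetilde\beta_j=\widehat\beta_j+\frac{h\,\widehat\omega^\top G_h(\widehat\beta)}{2\widehat N},\qquad \widehat\sigma_j^2=\frac{h^2}{4\widehat N^2}\max\Big[\sum_k\{\widehat\omega^\top G_{kh}(\widehat\beta)\}^2,\ \frac{\widehat N}{C_\Sigma}\Big].$$

**Output:** the interval $\widetilde\beta_j\pm z_{\alpha/2}\widehat\sigma_j$, where $z_{\alpha/2}$ is the upper $\alpha/2$ normal quantile.

---

We first give the representation of $\widetilde\beta_j$ and a variance bound that holds for all error distributions.

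**Theorem 3.1.** *Assume the conditions of Theorem 2.1, (A3), and $N_h\ge Cd\kappa_h$. With probability at least $1-(T+1)e^{-d}$,*
$$\sqrt{I_h}\,\Big|\widetilde\beta_j-\beta_j^*-\frac{h\,\omega^\top G_h(\beta^*)}{2N_h}\Big|\le\frac{Cd\kappa_h}{\sqrt{N_h}}.$$
*The leading term $h\omega^\top G_h(\beta^*)/(2N_h)$ has mean zero, and its variance $\sigma_j^2$ satisfies*
$$\sigma_j^2\le\bar\sigma_j^2:=\frac{(\bar\Sigma_h^{-1})_{jj}}{I_h}\Big\{\Big(1+\frac2{\sqrt a}\Big)^2+\frac Cn+\frac{C\log(N/N_h)}{n^3}\Big\}.\tag{3.1}$$

In the asymptotic statements, $a$ and the constants in (A2) are fixed. All other model quantities, including the $F_k$, may change with $N$.

**Theorem 3.2.** *Under the conditions of Theorem 3.1, suppose that $Te^{-d}\to0$ and*
$$d\kappa_h(d\kappa_h+n)=o(N_h).\tag{3.2}$$
*Then $\widehat\sigma_j^2\le\{1+o_p(1)\}\bar\sigma_j^2$ and*
$$\liminf\mathbb P\big(|\widetilde\beta_j-\beta_j^*|\le z_{\alpha/2}\widehat\sigma_j\big)\ge1-\alpha.$$
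*If also $\liminf I_h\sigma_j^2>0$, then $(\widetilde\beta_j-\beta_j^*)/\sigma_j$ converges in distribution to $N(0,1)$.*

**Corollary 3.1.** *Under the conditions of Theorem 3.2, suppose that $n^3/\log(2M)\to\infty$. Then*
$$\widehat\sigma_j^2\le\{(1+2a^{-1/2})^2+o_p(1)\}\Big[\Big(12n\sum_k\gamma_k^2(h)\Sigma_k\Big)^{-1}\Big]_{jj}.$$
*If $I_h/I_0\to1$, the matrix on the right can be replaced by (2.1). If, in addition, the errors have finite variances $\tau_k^2$, it can be replaced by $\frac{125}{108}(n\sum_k\tau_k^{-2}\Sigma_k)^{-1}$.*

The last matrix is $125/108$ times the asymptotic covariance of weighted least squares with known variances. Since $a$ is arbitrary, both the oracle variance and the Hodges–Lehmann constant can be approached as closely as desired.

The term $n$ in (3.2) is no obstacle for large machines. If $n/\log N\to\infty$, each machine can be cut into blocks of $\lceil\log N\rceil$ observations, which are then treated as machines. This changes $I_h$ and $N_h$ by a factor $1+o(1)$.

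**Remark 1.** *The bandwidth can be chosen from the data. Suppose that (A3) holds at every $h_t$, and take $\Lambda\le N_{h_0}/2$ with $d\kappa(\Lambda)\{d\kappa(\Lambda)+n+T^2\}=o(\Lambda)$. Draw $\Lambda'$ uniformly from $[\Lambda,2\Lambda]$. Let $\widehat h$ be the first $h_t$ with $\widehat N_{h_t}(\widehat\beta)<\Lambda'$, or $h_{T-1}$ if there is none. Theorem 3.2 and Corollary 3.1 remain valid at $\widehat h$. With probability tending to one, $\gamma_k(\widehat h)\ge\gamma_k(h)$ for every $k$ and every $h\ge h_{T-1}$ such that $N_h\ge2\Lambda$.*

## 4 The price of unknown error distributions

We now show that the term $n^{-3}\log(N/N_h)$ cannot be removed. Let $\mathcal F(h,N_*)$ consist of all $(F_1,\ldots,F_M)$ with $N_h\ge N_*$. Equivalently, $I_h\ge I_*:=6N_*/(\pi h^2)$.

**Theorem 4.1.** *Let the covariates be standard normal vectors, and let $n\ge4$, $h>0$ and $1\le N_*\le N/2$. There is an absolute constant $c>0$ such that every estimator $\check\beta$ based on the pooled data satisfies*
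$$\sup\mathbb P\Big\{|\check\beta_1-\beta_1^*|^2\ge\frac{c\,\kappa(N_*)}{I_*}\Big\}\ge\frac14,\qquad \sup\mathbb P\Big\{\|\check\beta-\beta^*\|^2\ge\frac{c\,s\log(ep/s)\,\kappa(N_*)}{I_*}\Big\}\ge\frac14.$$
*The suprema are over $\mathcal F(h,N_*)$ and over $s$-sparse $\beta^*$ with $\|\beta^*\|^2\le s\log(ep/s)\kappa(N_*)/I_*$. It suffices to consider errors that are finite mixtures of normal distributions.*

**Remark 2.** *If the $F_k$ are known, optimally weighted CRR satisfies the bound of Theorem 2.1 with $\kappa\equiv1$. The factor $\kappa$ is therefore the cost of not knowing them.*

Suppose that $Cs\log(ep/s)\kappa(N_*)\le N_*\le N/2$. By Theorems 2.1 and 4.1, the minimax squared error in probability, over $\mathcal F(h,N_*)$ and $s$-sparse vectors of norm at most $h$, is of exact order
$$\frac{s\log(ep/s)}{I_*}\Big\{1+\frac{\log(N/N_*)}{n^3}\Big\}.$$
In particular, let $N_*=N^\theta$ for a fixed $\theta\in(0,1)$. If $n^3/\log(2M)\to\infty$, Corollary 3.1 gives oracle efficiency under the conditions of Section 3. If $n^3/\log M\to0$, the worst-case efficiency of every estimator relative to the oracle tends to zero.

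## 5 Conclusions and discussions

We have determined, up to constants, what distributed rank regression loses when every machine has its own unknown error distribution. The loss disappears once the local sample size exceeds the order $(\log M)^{1/3}$, although the optimal weights themselves cannot be estimated uniformly.

Several questions remain. We have not found the exact efficiency when $n^3/\log M$ has a finite positive limit. Our procedure uses logarithmically many rounds, and its tuning depends on $s$ and on the constants in (A2). Its finite-sample performance has not been studied numerically.

## A Technical proofs

In Lemmas A.1–A.5 we fix $h$ and divide the errors and coefficients by $h$. We may thus take $h=1$, and we write $G_k(\delta)$ and $\widehat N_k(\delta)$ as functions of $\delta=(\beta-\beta^*)/h$.

For a single machine we drop $k$ from its population quantities, and put
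$$Q=Q(1),\qquad \ell=\log(e/Q^2),\qquad Z=(\epsilon_1-\epsilon_2,\epsilon_3-\epsilon_4)^\top,\qquad D=D_{(1,2,3,4)}.$$
The matrix $D$ is independent of $Z$ and has the same distribution as $-D$. By concavity of $x\log(e/x)$,
$$n\sum_kQ_k^2\ell_k\le N_h\log(eN/N_h).\tag{A.1}$$

We repeatedly use the averaging argument of Hoeffding (1963). A U-statistic of order four on $n$ observations is an average, over permutations, of means of $\lfloor n/4\rfloor$ independent copies of its kernel. For $4\le b\le n$, it is likewise an average of means of $\lfloor n/b\rfloor$ independent U-statistics on $b$ observations. By Jensen's inequality, the expectation of a convex function of the U-statistic is at most that of such a mean.

**Lemma A.1.**

*(a) The function $\gamma(t)$ is nonincreasing, $Q(t)$ is nondecreasing, and $\mathbb EK_t(Z_1-x)\le\gamma(t)$ for all $x$.*

*(b) For $t\ge1$ and all $x$, $\mathbb P(|Z_1-x|\le t)\le2\min(1,tQ)$. Moreover,*
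$$\sup_{x\in\mathbb R^2}\mathbb E(1+\|Z-x\|)^{-3}\le CQ^2,\qquad\mathbb E(1+\|Z\|)^{-2}\le CQ^2\ell.$$

*(c) We have $\operatorname{div}\psi=\chi$ and $\|\nabla^l\psi(z)\|\le C(1+\|z\|)^{-1-l}$ for $l=0,1,2$.*

*Proof.* If $\phi$ is the characteristic function of the error, then
$$\mathbb EK_t(Z_1-x)=\frac1{2\pi}\int|\phi(w)|^2e^{-t^2w^2/2}\cos(wx)\,dw.$$
Also $Q(t)=\mathbb Ee^{-Z_1^2/(2t^2)}$. These identities prove (a).

By (a), $\mathbb P(|Z_1-x|\le t)\le e^{1/2}Q(t)\le e^{1/2}tQ$ for $t\ge1$. The coordinates of $Z$ are independent, so $\mathbb P(\|Z-x\|\le t)\le4\min(1,t^2Q^2)$. Summing over $t=1,2,4,\ldots$ proves (b).

The field $\Psi$ is $z$ times a function homogeneous of degree $-2$, so its divergence vanishes away from zero. Its flux through the unit circle is $\int_0^{2\pi}a(\cos^2\theta+a^2\sin^2\theta)^{-1}d\theta=2\pi$. Hence $\operatorname{div}\psi=2\pi K\otimes K=\chi$.

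Finally, split $\Psi$ by a smooth cutoff near zero. The inner part is integrable and compactly supported, so its Gaussian convolution and all derivatives of that convolution decay rapidly. The outer part satisfies the stated bounds, and Gaussian convolution preserves them. $\square$

**Lemma A.2.** *For every $\delta$,*
$$\|\mathbb EG_k(\delta)+2nQ_k^2\Sigma_k\delta\|\le CnQ_k^2\|\delta\|^2,\qquad|\mathbb E\widehat N_k(\delta)-nQ_k^2|\le CnQ_k^2\|\delta\|.$$

*Proof.* Let $m(x)=\mathbb E\psi(Z-x)$ and $A=\mathbb E\nabla\psi(Z)$. Symmetry gives $m(0)=0$. Lemma A.1 gives $\operatorname{tr}A=\mathbb E\chi(Z)=Q^2$ and $\sup_x\|\nabla^2m(x)\|\le CQ^2$.

The rows of $D$ are independent and centered, with covariance $2\Sigma$. Thus $\mathbb E(D^\top AD)=2Q^2\Sigma$. For a unit vector $u$, we have $u^\top\mathbb EG_k(\delta)=n\mathbb E\{(Du)^\top m(D\delta)\}$. Taylor's formula leaves a remainder of at most $CnQ^2\mathbb E(\|Du\|\|D\delta\|^2)$, which proves the first bound.

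The second bound follows from $\sup_x\mathbb E\|\nabla\chi(Z-x)\|\le CQ^2$. $\square$

For a unit vector $u$, let $\xi=(Du)^\top\psi(Z)$. Let $S_b$ be $b$ times the average of this kernel over all quadruples from $b\ge4$ observations. Thus $S_n=u^\top G_k(0)$ and $\mathbb ES_b=0$. The next lemma is the source of both the oracle constant and the exponent three.

**Lemma A.3.**
$$\mathbb ES_b^2\le\frac{2\pi}3(1+2a^{-1/2})^2\,bQ^2\,u^\top\Sigma u+CQ^2(1+\ell/b^2).$$

*Proof.* Let $\zeta_l$ be the second moment of the conditional expectation of the symmetrized kernel given $l$ observations. By the formula of Hoeffding (1948), $\mathbb ES_b^2/b^2$ is the sum over $l$ of $\zeta_l$ times the probability that two random four-element subsets share exactly $l$ elements. Since $\zeta_2\le\zeta_3$,
$$\mathbb ES_b^2\le16b\zeta_1+C\zeta_3+C\zeta_4/b^2.\tag{A.2}$$
Lemma A.1 gives $\zeta_4\le\mathbb E\xi^2\le CQ^2\ell$.

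*The third projection.* With sums taken over $t=1,2,4,\ldots$,
$$\|\psi(Z)\|\le C\sum_tt^{-1}\mathbf 1\{|Z_1|\le t\}\mathbf 1\{|Z_2|\le t\}.$$
Put $q_t=\min(1,tQ)$ and $p_t(x)=\mathbb P(|\epsilon_4-x|\le t)$. By Lemma A.1,
$$\mathbb Ep_t(\epsilon_3)\le2q_t,\qquad \sup_xp_t^2(x)\le\mathbb P(|Z_2|\le2t)\le4q_t.$$
Therefore $\mathbb E[\mathbf 1\{|Z_1|\le t\}p_t^2(\epsilon_3)]\le8q_t^{5/2}$. Minkowski's inequality gives
$$\big\|\mathbb E\{\|\psi(Z)\|\mid\epsilon_1,\epsilon_2,\epsilon_3\}\big\|_{L^2}\le C\sum_tt^{-1}q_t^{5/4}\le CQ.$$
The same bound holds for any three of the four errors. As $|\xi|\le\|Du\|\|\psi(Z)\|$, we obtain $\zeta_3\le CQ^2$.

*The first projection.* Let $\varphi_1(x)=\mathbb E\{\psi_1(Z)\mid\epsilon_1=x\}$ and $\varphi_2(x)=\mathbb E\{\psi_2(Z)\mid\epsilon_3=x\}$. Since $\psi_l$ is odd in $z_l$, the first projection of the symmetrized kernel is $u^\top(X-\mathbb EX)(\varphi_1+\varphi_2)(\epsilon)/2$. Hence
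$$16\zeta_1=4\,u^\top\Sigma u\;\mathbb E(\varphi_1+\varphi_2)^2(\epsilon).\tag{A.3}$$

Add independent $N(0,1/2)$ variables to the errors, and call the results $\tilde\epsilon_i$. The corresponding differences satisfy $\psi(Z)=\mathbb E\{\Psi(\tilde Z)\mid\epsilon_1,\ldots,\epsilon_4\}$. By Lemma A.1(a), $\tilde Z_1$ has a density $g\le\gamma:=Q/\sqrt{2\pi}$. Define the odd functions
$$k_1(y)=\int\frac{ay}{y^2+a^2v^2}\,g(v)\,dv,\qquad k_2(y)=\int\frac{ay}{v^2+a^2y^2}\,g(v)\,dv.$$
For $y>0$, they satisfy $0\le k_1(y)\le\pi\gamma$ and $0\le k_2(y)\le\min\{\pi\gamma,1/(ay)\}$. Jensen's inequality gives
$$\mathbb E\varphi_l^2\le\mathbb E\{k_l(\tilde\epsilon_1-\tilde\epsilon_2)\,k_l(\tilde\epsilon_1-\tilde\epsilon_3)\},\qquad l=1,2.$$

For $l=1$, symmetrize over the three errors. Let $A_1,A_2$ be the values of $k_1$ at the two gaps between the ordered errors, and let $A_3$ be its value at their range. The three symmetrized terms add up to
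$$A_3(A_1+A_2)-A_1A_2\le\pi^2\gamma^2-(\pi\gamma-A_1)(\pi\gamma-A_2)\le\pi^2\gamma^2.$$
Thus $\mathbb E\varphi_1^2\le\pi^2\gamma^2/3$.

For $l=2$, the Cauchy–Schwarz inequality gives
$$\mathbb E\varphi_2^2\le\gamma\int\min\{\pi\gamma,1/(a|y|)\}^2\,dy=4\pi\gamma^2/a.$$
Since $\sqrt{12/\pi}<2$, we conclude that $\mathbb E(\varphi_1+\varphi_2)^2\le(\pi/6)Q^2(1+2a^{-1/2})^2$. Substitution in (A.2) and (A.3) completes the proof. $\square$

**Lemma A.4.** *For $|\lambda|\le c$, we have $\log\mathbb Ee^{\lambda S_n}\le C\lambda^2nQ^2(1+\ell/n^3)$.*

*Proof.* Let $b=\min(n,\lceil4\ell^{1/3}\rceil)$. Then $1+\ell/b^3\le2+\ell/n^3$ and $bQ^2\ell^2\le5Q^2\ell^{7/3}\le C$. By averaging over blocks of size $b$, it suffices to prove
$$\mathbb Ee^{\lambda S_b}\le1+C\lambda^2bQ^2(1+\ell/b^3).$$
The function $\Phi(x)=\cosh x-1-x^2/2$ is convex, and $e^x\le1+x+x^2+2\Phi(x)$. In view of Lemma A.3, it remains to bound $\mathbb E\Phi(\lambda S_b)$.

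Put $m=\lfloor b/4\rfloor$ and $\theta=\lambda b/m$, so that $|\theta|\le8|\lambda|$. Averaging over quadruples and using the symmetry of $\xi$, we get
$$\mathbb E\Phi(\lambda S_b)\le(\mathbb E\cosh\theta\xi)^m-1-m\theta^2\mathbb E\xi^2/2.$$
Since $\psi$ is bounded and $\|Du\|$ is sub-Gaussian, Lemma A.1 gives $\mathbb E\Phi(\theta\xi)\le C\theta^4\mathbb E\|\psi(Z)\|^4\le C\theta^4Q^2$. Therefore
$$y:=m(\mathbb E\cosh\theta\xi-1)\le C\lambda^2bQ^2\ell\le1$$
when $c$ is small. Using $(\mathbb E\cosh\theta\xi)^m\le e^y\le1+y+y^2$, we obtain
$$\mathbb E\Phi(\lambda S_b)\le m\mathbb E\Phi(\theta\xi)+y^2\le C\lambda^4bQ^2(1+bQ^2\ell^2)\le C\lambda^2bQ^2.\qquad\square$$

From now on, $r=\min(3s',p)$ and $\bar G_k=G_k-\mathbb EG_k$.

**Lemma A.5.** *Fix signs $\eta_k\in\{-1,1\}$ and a radius $\varrho\in(0,1]$. With probability at least $1-e^{-d}$, the following bounds hold for all $r$-sparse $\delta$ with $\|\delta\|\le\varrho$:*
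$$\Big\|\sum_k\eta_kG_k(0)\Big\|_{(r)}\le C(\sqrt{dN_h\kappa_h}+d),$$
$$\Big\|\sum_k\eta_k\{\bar G_k(\delta)-\bar G_k(0)\}\Big\|_{(r)}\le C\varrho(\sqrt{dN_h}+d),$$
$$\Big|\sum_k\{\widehat N_k(\delta)-\mathbb E\widehat N_k(\delta)\}\Big|\le C(\sqrt{dN_h}+d).$$

*Proof.* Take a $1/2$-net of the unit sphere on each support of size $r$. The union $\mathcal U$ has at most $\binom pr5^r\le e^{Cd}$ elements, and $\|v\|_{(r)}\le2\max_{u\in\mathcal U}|u^\top v|$. Lemma A.4, (A.1), Chernoff's inequality and a union bound give the first assertion.

For the second, fix $u\in\mathcal U$ and let $R(\delta)=\sum_k\eta_ku^\top\bar G_k(\delta)$. The kernel of an increment is
$$\xi'=(Du)^\top\{\psi(Z-D\delta)-\psi(Z-D\delta')\}.$$
For integers $l\ge2$, Lemma A.1 gives $\sup_x\mathbb E\|\nabla\psi(Z-x)\|^l\le C^lQ^2$. Conditioning on $D$ and integrating along the segment from $\delta'$ to $\delta$ yields $\mathbb E|\xi'|^l\le l!\,(C\|\delta-\delta'\|)^lQ^2$. This is Bernstein's moment condition. The averaging argument and independence across machines now give
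$$\mathbb P\big\{|R(\delta)-R(\delta')|>C\|\delta-\delta'\|(\sqrt{xN_h}+x)\big\}\le2e^{-x}.$$

On each support of size $r$, choose $\varrho2^{-l}$-nets of the ball of radius $\varrho$ with at most $(3\cdot2^l)^r$ points. At level $l=0$, use the single point $0$. Link each point at level $l\ge1$ to a nearest point at level $l-1$, and apply the last display with $x=Cld$. Take a union bound over levels, links, supports and $u$. By continuity,
$$|R(\delta)-R(0)|\le C\varrho\sum_{l\ge1}2^{-l}(\sqrt{ldN_h}+ld),$$
which proves the second assertion.

The same argument applies to the increments of $\sum_k\widehat N_k$, since $\|\nabla\chi(z)\|\le C(1+\|z\|)^{-2}$. At $\delta=0$, the kernel lies in $[0,1]$ and has mean $Q^2$, so Bernstein's bound applies there too. $\square$

We also need the following property of hard thresholding. For every $s$-sparse $v^*$ and every $v$,
$$\|\mathcal H(v)-v^*\|\le(1+\mu/2)\|v-v^*\|_{(r)}.\tag{A.4}$$
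This is immediate if $s'\ge p$. Otherwise, let $\mathcal T'$ be the retained set and $\mathcal T=\mathcal T'\cup\operatorname{supp}v^*$. The set $\mathcal T\setminus\mathcal T'$ has at most $s$ elements. Each entry of $v$ on this set is no larger in magnitude than the at least $s'-s$ retained entries at which $v^*$ vanishes. Hence
$$\|v_{\mathcal T\setminus\mathcal T'}\|\le\sqrt{s/(s'-s)}\,\|(v-v^*)_{\mathcal T}\|,$$
and the triangle inequality gives (A.4).

*Proof of Theorem 2.1.* We work on the event that Lemma A.5 holds at every $h_t$, with $\varrho=1$ and all signs positive. Consider a grid bandwidth $h$ and an $s'$-sparse $\beta$ such that $\delta=(\beta-\beta^*)/h$ has norm at most $c_0\le1$. Lemmas A.2 and A.5 give
$$|\widehat N_h(\beta)-N_h|\le C\|\delta\|N_h+C(\sqrt{dN_h}+d).\tag{A.5}$$
For small $c_0$, the right side is at most $N_h/4+C_2d$. Choose $c_1\le1/2$ with $c_1^2\le1/(8C_2)$, and write $\widehat\nu=\nu\{\widehat N_h(\beta)\}$.

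If $\min(\nu_h,\widehat\nu)\le c_1$, then $C_2d\le\max\{N_h,\widehat N_h(\beta)\}/8$. Since $\kappa(x/2)\le2\kappa(x)$, it follows that
$$\widehat N_h(\beta)/N_h\in[1/2,2],\qquad\widehat\nu/\nu_h\in[1/2,2].\tag{A.6}$$
In this case, Lemmas A.2 and A.5 also give
$$\|G_h(\beta)/N_h+2\bar\Sigma_h\delta\|_{(r)}\le C(\|\delta\|^2+\nu_h).$$
By (A.5) and (A.6), the same bound holds with $\widehat N_h(\beta)$ in the denominator.

Now $\|\delta-\bar\Sigma_h\delta/C_\Sigma\|\le(1-\mu)\|\delta\|$. Thus (A.4) shows that $\delta^+=\{U_h(\beta)-\beta^*\}/h$ satisfies
$$\|\delta^+\|\le(1-\mu/2)\|\delta\|+C_1(\|\delta\|^2+\nu_h)\le(1-\mu/4)\|\delta\|+C_1\nu_h,\tag{A.7}$$
provided that $c_0\le\mu/(4C_1)$. Decrease $c_1$ so that $2C_1c_1\le c_0\mu/8$. Then $\|\delta^+\|\le\rho c_0$. By induction, $\|\beta_t-\beta^*\|\le c_0h_t$ at every index visited in Step 1.

The refinement iterates stay in the same ball, so (A.7) applies to each of them. Since $(1-\mu/4)^L\le1/N\le\nu_{h_{\hat t}}$,
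$$\|\widehat\beta-\beta^*\|\le Ch_{\hat t}\nu_{h_{\hat t}}\le2Ch_{\hat t}\widehat\nu_{\hat t}.$$

Finally, let $h\in[h_{T-1},h_0]$ satisfy $\nu_h\le c_1/2$. Since $\nu_h$ is nonincreasing in $h$, (A.6) shows that every $t$ with $h_t\ge h$ is accepted. The last such index has $h_t\le h/\rho$. Therefore $h_{\hat t}\widehat\nu_{\hat t}\le2h\nu_h/\rho$. The identity $h^2\nu_h^2=6d\kappa_h/(\pi I_h)$ completes the proof. $\square$

*Proof of Remark 2.* On machine $k$, replace $\psi$ by the weighted CRR score $Q_k\cdot(\int_0^{z_1}e^{-y^2/2}dy,\,0)^\top$. Replace $\chi$ by its divergence $Q_ke^{-z_1^2/2}$, whose mean is again $Q_k^2$.

The new score and its first two derivatives are bounded by $CQ_k$. By Lemma A.1, the expected norm of its second derivative at $Z-x$ is at most $CQ_k^2$, uniformly in $x$. Thus Lemma A.2 holds unchanged. The averaging argument gives Lemma A.4 without the term $\ell/n^3$. The proofs of Lemma A.5 and Theorem 2.1 then apply with $\kappa\equiv1$. $\square$

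*Proof of Theorem 3.1.* By Theorem 2.1, $\widehat\delta=(\widehat\beta-\beta^*)/h$ has norm at most $C\nu_h$. Apply Lemma A.5 at bandwidth $h$ with $\varrho=C_3\nu_h$, where $C_3$ is a sufficiently large constant. The condition $N_h\ge Cd\kappa_h$ makes $\nu_h$ as small as needed. Together with Lemma A.2, this gives $\|G_h(\beta^*)\|_{(r)}\le CN_h\nu_h$ and
$$\|G_h(\beta^*+h\delta)-G_h(\beta^*)+2N_h\bar\Sigma_h\delta\|_{(r)}\le CN_h\nu_h^2\tag{A.8}$$
for all $r$-sparse $\delta$ with $\|\delta\|\le\varrho$. Also $|\widehat N/N_h-1|\le C\nu_h$ and $\widehat\nu/\nu_h\in[1/2,2]$.

Note that $1/C_\Sigma\le\omega_j\le\|\omega\|\le1/c_\Sigma$. Suppose that $w$ is $s'$-sparse and $\|w-\omega\|\le\|\omega\|$. Applying (A.8) at $\widehat\delta$ and at $\widehat\delta+\widehat\nu w$ gives $\|B(w)-\bar\Sigma_hw\|_{(r)}\le C\nu_h$. By (A.4), the next iterate satisfies
$$\|w^+-\omega\|\le(1-\mu/2)\|w-\omega\|+C\nu_h\le\|\omega\|.$$
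Induction from $w=0$ yields $\|\widehat\omega-\omega\|\le C\nu_h$.

Since $\|G_h(\widehat\beta)\|_{(r)}\le CN_h\nu_h$, replacing $(\widehat\omega,\widehat N)$ by $(\omega,N_h)$ changes $\widetilde\beta_j$ by at most $Ch\nu_h^2$. Now use (A.8) and $\omega^\top\bar\Sigma_h\widehat\delta=\widehat\delta_j$. The total remainder is at most $Ch\nu_h^2$, which is the claimed bound.

For the variance, Lemma A.3, (A.1) and $\omega^\top\bar\Sigma_h\omega=\omega_j$ give
$$\operatorname{Var}\{\omega^\top G_h(\beta^*)\}\le\frac{2\pi}3(1+2a^{-1/2})^2N_h\omega_j+CN_h\Big\{\frac1n+\frac{\log(N/N_h)}{n^3}\Big\}.$$
Multiplying by $h^2/(4N_h^2)$ and using $\pi h^2/(6N_h)=1/I_h$ proves (3.1). $\square$

*Proof of Theorem 3.2.* Let $W_k=\omega^\top G_{kh}(\beta^*)$, $V=\sum_k\mathbb EW_k^2$ and $v_k=nQ_k^2(1+\ell_k/n^3)\le2n$. Apply Lemma A.4 with $|\lambda|=c\min(1,v_k^{-1/2})$, and use $x^4\le24(\cosh x-1)$. This gives $\mathbb EW_k^4\le Cv_k(1+v_k)$. Hence
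$$\sum_k\mathbb EW_k^4\le CnN_h\kappa_h=o(N_h^2).$$
It follows that $\sum_kW_k^2=V+o_p(N_h)$. Lyapunov's theorem applies whenever $V/N_h$ is bounded away from zero, and Theorem 3.1 then gives the asserted normal limit.

Next, write $\widehat\omega^\top G_{kh}(\widehat\beta)-W_k=\Delta_k+\Delta_k'$, where
$$\Delta_k=(\widehat\omega-\omega)^\top G_k(0)+\widehat\omega^\top\{\bar G_k(\widehat\delta)-\bar G_k(0)\},\qquad\Delta_k'=\widehat\omega^\top\mathbb EG_k(\delta)\big|_{\delta=\widehat\delta}.$$
Let $\mathcal E$ be the event used in the proof of Theorem 3.1. On $\mathcal E$, Lemma A.2 gives $|\Delta_k'|\le CnQ_k^2\nu_h$. Thus $\sum_k\Delta_k'^2\le Cnd\kappa_h=o(N_h)$.

For each fixed sign vector, Lemma A.5 gives
$$\mathbb P\Big(\mathcal E,\ \Big|\sum_k\eta_k\Delta_k\Big|>Cd\kappa_h\Big)\le e^{-d}.$$
Now take independent uniform signs. By the Paley–Zygmund inequality, $(\sum_k\eta_k\Delta_k)^2\ge\frac12\sum_k\Delta_k^2$ with conditional probability at least $1/12$. Consequently,
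$$\mathbb P\Big(\mathcal E,\ \sum_k\Delta_k^2>2C^2d^2\kappa_h^2\Big)\le12e^{-d}.$$
By (3.2), $\sum_k\{\widehat\omega^\top G_{kh}(\widehat\beta)\}^2=V+o_p(V+N_h)$. Therefore
$$\widehat\sigma_j^2=\{1+o_p(1)\}\max\Big\{\sigma_j^2,\ \frac3{2\pi C_\Sigma I_h}\Big\}\le\{1+o_p(1)\}\bar\sigma_j^2.$$

For coverage, pass to any subsequence on which $V/N_h$ converges in $[0,\infty]$. If the limit is positive, the normal approximation gives coverage at least $1-\alpha+o(1)$. If the limit is zero, then $\widetilde\beta_j-\beta_j^*=o_p(I_h^{-1/2})$, and the coverage tends to one. $\square$

*Proof of Corollary 3.1.* Eventually $N_h\ge1$, so $\log(N/N_h)\le\log M+\log n=o(n^3)$. The first claim follows from (3.1).

The matrices $12n\sum_k\gamma_k^2(h)\Sigma_k$ and $12n\sum_k\gamma_k^2\Sigma_k$ differ by at most $C_\Sigma(I_0-I_h)$ in operator norm. The latter has eigenvalues at least $c_\Sigma I_0$. This proves the second claim. The third follows from the inequality $12\tau_k^2\gamma_k^2\ge108/125$ of Hodges and Lehmann (1956). $\square$

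*Proof of Remark 1.* Let $h^\circ$ be obtained from the same rule with $N_{h_t}$ in place of $\widehat N_{h_t}(\widehat\beta)$. It is independent of the data. Since $N_{\rho h}\ge\rho^2N_h$, every grid point examined by this rule has $N_{h_t}\ge\Lambda/2$.

At all these points, Theorem 2.1 and (A.5) give $|\widehat N_{h_t}(\widehat\beta)/N_{h_t}-1|\le C\nu(\Lambda)$. The two rules can then disagree only if $\Lambda'$ is within a factor $1\pm C\nu(\Lambda)$ of some $N_{h_t}$. This has probability $O\{T\nu(\Lambda)\}=o(1)$.

Condition on $\Lambda'$ and apply Theorem 3.2 at $h^\circ$. The final claim holds because $h^\circ\le h$ for each of the stated bandwidths. $\square$

*Proof of Theorem 4.1.* We use a random choice of error distributions, as is standard in lower bounds for unknown variances (Liang and Yuan, 2020). Here the shape is randomized as well as the scale.

*Step 1: Reduction to Fisher information.* Suppose that the error vectors of the machines are independent with a common density $q$ on $\mathbb R^n$. Assume that $q$ is a mixture of centered normal densities whose covariance eigenvalues are bounded above and away from zero. Write $J(q)=\int\|\nabla q\|^2/q$.

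If $\|\beta\|=R$, the response vector of a machine has density $q_R$, the convolution of $q$ with independent $N(0,R^2)$ coordinates. Let $P_\beta$ be the law of the data. Let $P_\circ$ be the law under which the response vectors have density $q_R$ and are independent of the covariates. Denote differential entropy by $H$. De Bruijn's identity, $\frac{d}{dt}H(q_{\sqrt t})=\frac12J(q_{\sqrt t})$, and the inequality $J(q_R)\le J(q)$ (Stam, 1959) give
$$\mathrm{KL}(P_\beta\,\|\,P_\circ)=M\{H(q_R)-H(q)\}\le MR^2J(q)/2.$$

For the first coordinate, take $\beta=\pm Re_1$ and use Pinsker's inequality. If $R^2\le c/\{MJ(q)\}$, every estimator errs by at least $R$ with average probability at least $0.45$.

For the whole vector, put $d_0=s\log(ep/s)$. When $d_0$ is bounded, the two-point bound suffices. Otherwise, the sparse Varshamov–Gilbert bound gives $e^{cd_0}$ unit vectors that are $s$-sparse and $1/2$-separated (see Raskutti et al., 2011). Scale them by $R$ and use Fano's inequality. If $R^2\le cd_0/\{MJ(q)\}$, every estimator errs by at least $R/4$ with average probability at least $0.45$.

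It is therefore enough to construct a prior on $(F_1,\ldots,F_M)$ with two properties:

1. It gives probability at least $0.9$ to $\mathcal F(h,N_*)$.
2. The joint law of the errors is within total variation distance $0.1$ of $q^{\otimes M}$, where $MJ(q)\le CN_*/\{h^2\kappa(N_*)\}$.

If $\log(N/N_*)\le C_4n^3$, take normal errors with variance $h^2N/(4N_*)$. Then $N_h=N/\{1+N/(2N_*)\}\ge N_*$ and $MJ(q)=4N_*/h^2$, as required. From now on, assume that $\log(N/N_*)>C_4n^3$, where $C_4$ is a large absolute constant.

*Step 2: The prior.* In the rest of this proof, let
$$\ell=\tfrac12\log(N/N_*),\qquad m=\lceil n^2\ell\rceil.$$
By scale equivariance, we may take $h^2=96n^4N_*/N$. Then $h^2e^\ell=96n^4e^{-\ell}\le1$.

Independently for each machine, draw a precision $v\in[1,e^\ell]$ with density proportional to $v^{-2}(1+\log v)$. The normalizing factor lies in $[1/2,1]$, and $\ell^2/4\le\mathbb Ev\le\ell^2$. Draw independent centers $\theta_1,\ldots,\theta_m\sim N(0,\tau^2)$, and set
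$$F=\frac1m\sum_{i=1}^mN(\theta_i,1/v).$$

Two errors come from the same component with probability $1/m$. Hence
$$Q^2(h)\ge\frac{h^2}{m^2(h^2+2/v)}\ge\frac{h^2v}{3m^2}.$$
By Chebyshev's inequality, the sum of the $M$ precisions is at least $M\ell^2/8$, except with probability at most $16e^\ell/(M\ell^2)$. This probability is below $0.1$, because $e^\ell\le\sqrt N$ and $\log N>C_4n^3$. Outside this exceptional event,
$$N_h\ge\frac{Nh^2\ell^2}{24m^2}\ge\frac{Nh^2}{96n^4}=N_*.$$

*Step 3: Decomposition by component labels.* The component labels of the $n$ errors define a partition of $\{1,\ldots,n\}$, which is independent of $v$. Let $b$ be the number of labels that repeat an earlier label. Then
$$\mathbb P(b\ge l)\le\binom nl(n/m)^l\le\ell^{-l}.$$

Condition on the partition and on $v$, and use an orthonormal basis adapted to the partition. The error vector then consists of $b$ within-block contrasts with law $N(0,1/v)$ and, for each block $\mathcal B$, a normalized sum with law $N(0,|\mathcal B|\tau^2+1/v)$. All these coordinates are independent.

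Replace the variances of the block sums by $|\mathcal B|\tau^2$, and let $q$ be the resulting unconditional density. Choose $\tau^2\ge n\ell$ so large that this replacement changes the joint law of all $N$ errors by at most $0.1$ in total variation.

Let $q^{(l)}$ be the density of $l$ conditionally independent $N(0,1/v)$ variables, mixed over $v$, and put $J_l=J(q^{(l)})$. Fisher information is convex, invariant under rotations, and additive over independent coordinates. Therefore
$$J(q)\le\frac n{\tau^2}+\sum_{l\ge1}\ell^{-l}J_l,\qquad J_l\le l\,\mathbb Ev\le l\ell^2.\tag{A.9}$$

*Step 4: One and two contrasts.* We show that $J_1\le C$ and $J_2\le C\ell$. For $W\sim q^{(l)}$, the score is $-W\,\mathbb E(v\mid W)$. Thus, for $l\le2$, the region $\|W\|\ge1$ contributes at most $\mathbb E(v^2\|W\|^4)\le8$ to $J_l$. It remains to consider points at a distance $x<1$ from the origin.

For $l=1$, we have $q^{(1)}\ge c$ and
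$$|\nabla q^{(1)}|\le Cx\int_1^\infty v^{-1/2}(1+\log v)e^{-vx^2/2}\,dv\le C\{1+\log(1/x)\}.$$
The right side is square integrable on $(0,1)$, so $J_1\le C$.

For $l=2$, put $v_x=\min(e^\ell,x^{-2})$. Then
$$q^{(2)}\ge c\int_1^{\max(2,v_x)}\frac{1+\log v}v\,dv\ge c(1+\log v_x)^2,$$
$$\|\nabla q^{(2)}\|\le Cx\int_1^{e^\ell}(1+\log v)e^{-vx^2/2}\,dv\le Cxv_x(1+\log v_x).$$
In polar coordinates, $J_2\le8+C\int_0^1x^3v_x^2\,dx\le C\ell$.

Substituting these bounds in (A.9) gives $J(q)\le C/\ell$. Finally,
$$MJ(q)\le\frac{CN}{n\ell}=\frac{96C\,n^3N_*}{h^2\ell}\le\frac{C'N_*}{h^2\kappa(N_*)}.$$
Both requirements of Step 1 hold, and the proof is complete. $\square$

## References

Cai, L., Guo, X., Lian, H. and Zhu, L. (2025). Statistical inference for high-dimensional convoluted rank regression. *Journal of the American Statistical Association*. arXiv:2405.14652.

Carroll, R. J. and Cline, D. B. H. (1988). An asymptotic theory for weighted least-squares with weights estimated by replication. *Biometrika*, 75, 35–43.

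Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

Compton, S. and Valiant, G. (2024). Near-optimal mean estimation with unknown, heteroskedastic variances. *Symposium on Theory of Computing*. arXiv:2312.02417.

Gu, J. and Chen, S. X. (2023). Distributed statistical inference under heterogeneity. *Journal of Machine Learning Research*, 24.

Hettmansperger, T. P. and McKean, J. W. (2010). *Robust Nonparametric Statistical Methods*, 2nd ed. CRC Press.

Hodges, J. L. and Lehmann, E. L. (1956). The efficiency of some nonparametric competitors of the t-test. *Annals of Mathematical Statistics*, 27, 324–335.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19, 293–325.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 13–30.

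Jain, P., Tewari, A. and Kar, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. *Advances in Neural Information Processing Systems*, 27.

Liang, Y. and Yuan, H. (2020). Learning entangled single-sample Gaussians in the subset-of-signals model. *Conference on Learning Theory*.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica*, 16, 1–32.

Raskutti, G., Wainwright, M. J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory*, 57, 6976–6994.

Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 2, 101–112.

Wang, L., Peng, B., Bradic, J., Li, R. and Wu, Y. (2020). A tuning-free robust and efficient approach to high-dimensional regression. *Journal of the American Statistical Association*, 115, 1700–1714.

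Zhang, W., Zhu, L. and Yang, S. (2026). Distributed convoluted rank regression for non-shareable data under non-additive losses. arXiv:2602.04594.

Zhang, X., Guo, X. and Yang, B. (n.d.). Distributed inference for high-dimensional convoluted rank regression.

Zhou, L., Wang, B. and Zou, H. (2024). Sparse convoluted rank regression in high dimensions. *Journal of the American Statistical Association*, 119, 1500–1512.
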